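# A Semismooth Least Squares Formulation for Random Linear Complementarity Problems beyond the P₀ Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard guarantee that least squares formulations of complementarity problems have no spurious stationary points is a P₀ condition, which restricts all $2^n$ principal submatrices. We give a box constrained semismooth formulation with one additional variable for which, on random linear problems, most principal submatrices suffice. The data are arbitrary up to random sign changes and a small Gaussian perturbation. Suppose that their norm and the inverse noise level are polynomially bounded, and that all but a sufficiently small inverse polynomial fraction of the principal submatrices stay inverse polynomially far from having a nonpositive real eigenvalue. Then, with probability $1-O(1/n)$, the solution is the only KKT point. Moreover, a safeguarded Levenberg-Marquardt method reaches accuracy $\varepsilon$ from every feasible starting point in $\mathrm{poly}(n)\log(1/\varepsilon)$ iterations. For Gaussian problems this applies up to a sharp threshold, which lies well outside the P₀ class. On an explicit family covered by the result, the Fischer-Burmeister function and its version with gap reduction have spurious local minimizers with probability tending to one.

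**Keywords:** Complementarity problems, nonlinear least squares, semismooth functions, spurious stationary points, P₀-matrices, average case analysis, global convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We consider the complementarity problem

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0, \tag{1}$$

mainly in the linear case $F(x)=Mx+q$, which is denoted by LCP$(M,q)$. With the Fischer-Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ from [11], Kanzow and Petra [13, 14] reformulate (1) as the least squares problem

$$\min_{x\ge0}\ \Theta_\lambda(x):=\frac12\sum_{i=1}^n\Big[\lambda^2\phi(x_i,F_i(x))^2+(1-\lambda)^2\big((x_i)_+F_i(x)_+\big)^2\Big], \tag{2}$$

where $\lambda\in(0,1]$. The gap terms, the bounds and the filter in [14] are all meant to make the method end at a solution more often. Its global theory, however, only delivers KKT points of (2). We call a KKT point *spurious* if its function value is positive.

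The usual way to exclude spurious points is to assume that $F'(x)$ is a P₀-matrix [10]. The weaker regularity condition of [9] refers to the unknown stationary point itself. More recent rates for merit functions of nonmonotone problems rest on error bounds or related inequalities, see [15, 23]. Now $M$ is a P-matrix if and only if *no* principal submatrix has a nonpositive real eigenvalue [6], and deciding this is co-NP-complete [7]. A given problem involves very few of these submatrices. It is therefore natural to ask whether some formulation is reliable when only *most* of them are well behaved.

We show that the answer is yes in an average case sense. Define the *margin* of a square matrix by

$$m(A):=\min_{\tau\ge0}\sigma_{\min}(A+\tau I).$$

Let $\delta_\gamma(M)$ be the fraction of the $2^n$ index sets $S$ with $m(M_S)<\gamma$, where the empty set has margin $+\infty$. Thus $M$ is a P-matrix if and only if $\delta_\gamma(M)=0$ for some $\gamma>0$. We take arbitrary data, add Gaussian noise of size $\eta$, and orient each coordinate axis at random. The results are as follows.

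- For a new formulation, the probability of a spurious KKT point is at most $2\,\mathbb P(\|[M,q]\|>L)+32/n+2000L^4n^9\eta^{-2}\,\mathbb E\delta_\gamma(M)$. Outside an event of this probability, a Polyak-Łojasiewicz inequality holds on the whole feasible box, with a constant polynomial in $n,L,1/\gamma,1/\eta$ (Theorem 4.4). This gives a polynomial iteration bound from every feasible starting point (Theorem 5.2).
- The result covers matrices whose symmetric part is at least $I-W$, where $W$ is positive semidefinite with sufficiently small diagonal and $\|W\|\le2(1-\varepsilon)$ (Proposition 6.1). Monotonicity is guaranteed only for $\|W\|\le1$.
- For $M=I+\sigma E/\sqrt n$ with Gaussian $E$ and centered Gaussian $q$, it covers every $\sigma<\sqrt2$, although $M$ is not a P₀-matrix with high probability once $\sigma>1$. For $\sigma>\sqrt2$, the problem is unsolvable with probability bounded away from zero (Theorem 6.3).
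- On an explicit family covered by the result, (2) has a spurious local minimizer with probability tending to one, for each fixed $\lambda$ (Theorem 7.1).

Several ingredients are borrowed. Random sign changes are the classical model in the average case analysis of pivoting methods [16, 1, 20], and Gaussian perturbations are taken from smoothed analysis [18]. A Tikhonov parameter is treated as a variable in [19] for P₀-functions, and homotopies for nonmonotone problems are used in [3, 23]. Embedding a path into a function without further stationary points is familiar from complexity theory [12]. The value $\sqrt2$ appears in heuristic calculations for Lotka-Volterra systems [4, 5], where $q$ is constant. To our knowledge, the formulation, the condition on most submatrices, and the count of approximate solutions that connects them are new.

The formulation is introduced in Section 2. Section 3 gives a deterministic condition under which it has no spurious KKT points, and Section 4 bounds the probability that this condition fails. Convergence is the subject of Section 5. Two classes of matrices are treated in Section 6, the comparison with (2) is made in Section 7, and Section 8 contains final remarks.

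Some notation: $\|\cdot\|$ is the Euclidean or spectral norm, $a_+:=\max\{a,0\}$, and $e$ is the vector of ones. The principal submatrix with index set $S$ is $M_S$. For a box $X$ with normal cone $\mathcal N_X$, we put
$$|\nabla f|_X(z):=\operatorname{dist}\big(0,\nabla f(z)+\mathcal N_X(z)\big),$$
which vanishes exactly at the KKT points of $f$ on $X$. A matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. If $E$ is such an $a\times b$ matrix, then, see [8],

$$\mathbb P\big(\|E\|>\sqrt a+\sqrt b+s\big)\le \exp(-s^2/2). \tag{5.0}$$

## 2 The Least Squares Formulation

Choose parameters $T,B,\omega>0$, and let $X:=[0,B]^n$ and $\mathcal B:=X\times[0,1]$. Define

$$G_i(x,t):=\phi\big(x_i,\,F_i(x)+Ttx_i\big),\qquad i=1,\dots,n,$$

and

$$\Phi(x,t):=\begin{pmatrix}t\\[2pt] \dfrac{(3-2t)\,G(x,t)}{\sqrt{\omega^2+\|G(x,t)\|^2}}\end{pmatrix}.$$

Our formulation is

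$$\min\ \Psi(x,t):=\tfrac12\|\Phi(x,t)\|^2\quad\text{s.t.}\quad (x,t)\in\mathcal B. \tag{3}$$

The zeros of $\Phi$ in $\mathcal B$ are the points $(x,0)$ where $x\in X$ solves (1). The mapping $\Phi$ is semismooth, and strongly so if $F'$ is locally Lipschitz. Since $\phi^2$ has a Lipschitz gradient, $\Psi$ is continuously differentiable. Hence (3) belongs to the problem class of [14].

The second block of $\Phi$ saturates when $\|G\|\gg\omega$. In that region it pays to increase $t$, that is, to regularize. Where $G=0$, it pays to decrease $t$.

Put $r:=\|G\|$ and $\chi:=r^2/(\omega^2+r^2)$. Let $(u_i,v_i)$ be the gradient of $\phi^2/2$ at $(x_i,F_i(x)+Ttx_i)$. The partial derivatives of $\phi$ lie in $[-2,0]$, and their sum is at most $-(2-\sqrt2)$. Therefore

$$u_iG_i\le0,\quad v_iG_i\le 0,\quad |v_i|\le2|G_i|,\quad |u_i|+|v_i|\ge(2-\sqrt2)|G_i|. \tag{4}$$

We also use the inequality $|\min\{a,b\}|\le2|\phi(a,b)|$ from [22]. The function $f_t:=\frac12\|G(\cdot,t)\|^2$ has the gradient $u+(F'(x)+TtI)^Tv$, and

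$$\nabla_x\Psi=w\nabla f_t(x),\qquad \partial_t\Psi=t-2(3-2t)\chi+wT\,v^Tx,\qquad w:=\frac{(3-2t)^2\omega^2}{(\omega^2+r^2)^2}. \tag{5}$$

The following assumption puts no restriction on points with $t<1$ and a large residual.

**(R)** There are $c,r_0>0$ such that $|\nabla f_t|_X(x)\ge c\|G(x,t)\|$ for all $(x,t)\in\mathcal B$ with $t=1$ or $\|G(x,t)\|<r_0$.

**Theorem 2.1** *Suppose that (R) holds, that $\omega\le r_0/3$, and that $\omega^2\le r_0^3/(72TB\sqrt n)$. Let $R\ge\omega$ be a bound for $\|G\|$ on $\mathcal B$. Then*

$$|\nabla\Psi|_{\mathcal B}\ge\mu\sqrt{\Psi}\ \text{ on }\mathcal B,\qquad \frac1\mu:=5+\frac{2TB\sqrt n}{c}+\frac{27R^3}{c\,\omega^2}. \tag{6}$$

*In particular, (3) has no spurious KKT point, and (1) has a solution in $X$.*

**Proof.** Take any element of $\nabla\Psi(x,t)+\mathcal N_{\mathcal B}(x,t)$, and let $\Delta$ be its norm.

*Case 1: $t<1$ and $r\ge r_0$.* Here $\chi\ge0.9$, and
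$$wT|v^Tx|\le 9\omega^2r^{-4}\cdot T\cdot2r\cdot B\sqrt n\le\tfrac14 .$$
By (5), $\partial_t\Psi\le1-1.8+0.25<-\frac12$. The last component of a normal vector is nonpositive because $t<1$. Hence $\Delta\ge\frac12$. Since $\Psi\le\frac92$, this gives $\sqrt\Psi\le5\Delta$.

*Case 2: $t=1$ or $r<r_0$.* By (R) and (5), $\Delta\ge cwr$. Moreover,
$$wr\ge\omega^2\sqrt\chi\,(\omega^2+r^2)^{-3/2}\ge\omega^2\sqrt\chi/(3R^3),$$
so that $\sqrt\chi\le3R^3\Delta/(c\omega^2)$. If $t>0$, the last component of a normal vector is nonnegative, and (5) yields
$$t\le\Delta+6\chi+2TB\sqrt n\,wr\le\Delta+6\sqrt\chi+2TB\sqrt n\,\Delta/c .$$
The same bound is trivial for $t=0$. Now (6) follows from $\sqrt\Psi\le t+3\sqrt\chi$.

Finally, a minimizer of $\Psi$ on the compact box $\mathcal B$ is a KKT point, and hence a zero of $\Psi$. □

**Example 2.2** The test problem `billups`, with $n=1$ and $F(x)=(x-1)^2-1.01$, is one of the three failures in [14, Table I]. Take $T=B=3$. For each $t$, the only zero of $G(\cdot,t)$ in $X$ is the positive root of $x^2-(2-3t)x-0.01$. This root lies in $(0,3)$, and $|\partial_xG|\ge0.2$ there. By compactness, the inequality in (R) holds for small residuals. For $t=1$, the regularized function has slope at least one on $X$ and is positive at $x=3$, so the inequality follows from (4). Hence (3) has no spurious KKT point for small $\omega$.

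## 3 A Sufficient Condition for Linear Problems

From now on, $F(x)=Mx+q$. Given $L\ge1$, $\gamma\in(0,1]$ and $0<\theta\le1/(2\sqrt n)$, we choose

$$T:=3L\sqrt n,\qquad B:=T/\gamma,\qquad \zeta:=\frac{\gamma\theta}{6T},\qquad \omega:=\zeta^5. \tag{7}$$

An index set $S$ is called *good* if $m(M_S)\ge\gamma$, and *bad* otherwise. If $S$ is good, then $\det(M_S+\tau I)>0$ for all $\tau\ge0$, because this determinant never vanishes and is positive for large $\tau$.

For $\tau\in[0,T]$, a vector $x\ge0$ is a *near solution* if $b:=(M+\tau I)x+q$ satisfies $|\min\{x_i,b_i\}|\le\theta$ for all $i$. It defines the partition

$$S:=\{i\mid x_i>\theta\},\qquad N:=\{i\mid b_i>\theta\},\qquad J:=\{1,\dots,n\}\setminus(S\cup N).$$

Note that $|b_i|\le\theta$ on $S\cup J$.

**(N)** For every $\tau\in[0,T]$ and every near solution, $|J|\le1$, and both $S$ and $S\cup J$ are good.

**Lemma 3.1** *Let $\|[M,q]\|\le L$ and let (N) hold. Then (R) holds with $c=\gamma/(24T)$ and $r_0=\zeta^2$.*

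**Proof.** Let $\tau:=Tt$ and $A:=(M+\tau I)^T$, so that $\|A\|\le4T/3$. Take $h\in\mathcal N_X(x)$, and put $\tilde u:=u+h$ and $g:=\tilde u+Av$. We have to show that $\|g\|\ge cr$.

If $x_i=0$, then $G_i\ge0$, so $u_i$, $v_i$ and $h_i$ are all nonpositive. Hence

$$\tilde u_iv_i\ge0,\qquad|\tilde u_i|\ge|u_i| \tag{8}$$

for every $i$ with $x_i<B$.

*The case $t=1$.* If $x_i=B$, then $b_i\ge TB-L\sqrt{nB^2+1}>0$. Thus $G_i<0$, and $u_i,v_i,h_i\ge0$. So (8) holds for all $i$, and $v^Tg\ge(T-L)\|v\|^2\ge\frac23T\|v\|^2$. It follows that $\|v\|\le3\|g\|/(2T)\le\|g\|/2$ and $\|u\|\le\|\tilde u\|\le3\|g\|$. By (4), $r\le6\|g\|$.

*The case $r<\zeta^2$.* Put $\kappa:=2\zeta^2/\theta\le\gamma/(18T^2)$. Then $|\min\{x_i,b_i\}|\le\kappa\theta$ for all $i$, so $x$ is a near solution. Since $S$ is good,
$$\gamma\|x_S\|\le\|(M_S+\tau I)x_S\|\le\theta\sqrt n+L+L\theta\sqrt n\le2L .$$
Hence $x_i<B$ for all $i$, and (8) applies.

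For $i\in S$, we have $h_i=0$ and $|b_i|\le\kappa x_i$. The two partial derivatives of $\phi$ then have moduli at most $\kappa^2/2$ and at least $1/2$, respectively. Therefore $|\tilde u_i|\le\kappa|v_i|$. By symmetry, $|v_i|\le\kappa|\tilde u_i|$ for $i\in N$.

Put $s_i:=v_i$ on $S$ and $s_i:=\tilde u_i$ on $N$. If $J=\{j\}$, use (8) to write $(\tilde u_j,v_j)=s_j(1-\beta,\beta)$ with $\beta\in[0,1]$. If $J$ is empty, let $\beta:=0$. By (4), $|s_i|\ge|G_i|/4$ for all $i$.

For an index set $K$, let $C_K$ be the matrix whose $i$th column is that of $A$ for $i\in K$, and that of $I$ otherwise. With $C:=(1-\beta)C_S+\beta C_{S\cup J}$, we obtain

$$\|g-Cs\|\le\kappa(1+\|A\|)\|s\|\le\frac{\gamma}{6T}\|s\|. \tag{9}$$

If $K$ is good, then $C_K$ is block triangular with $\det C_K=\det A_K>0$, and $\|C_K^{-1}\|\le(2+\|A\|)/\gamma\le3T/\gamma$. The matrices $C_S$ and $C_{S\cup J}$ differ in at most one column, and both the determinant and the adjugate are affine in that column. Hence $C^{-1}$ exists and is a convex combination of $C_S^{-1}$ and $C_{S\cup J}^{-1}$. Together with (9), this gives $\|g\|\ge\gamma\|s\|/(6T)\ge cr$. □

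**Corollary 3.2** *Under the assumptions of Lemma 3.1, inequality (6) holds with $\mu\ge\zeta^{C_0}$, where $C_0$ is an absolute constant.*

**Proof.** We have $72TB\sqrt n\le24T^3/\gamma\le\zeta^{-3}$. Hence $\omega=\zeta^5$ and $r_0=\zeta^2$ satisfy the conditions of Theorem 2.1. The numbers $T,B,\sqrt n,1/c,R$ are bounded by fixed powers of $1/\zeta$. □

## 4 Randomly Oriented Problems

Let $\bar M\in\mathbb R^{n\times n}$ and $\bar q\in\mathbb R^n$ be arbitrary, and let $\eta\in(0,1]$. Let $E\in\mathbb R^{n\times(n+1)}$ be standard Gaussian. Independently of $E$, let $D=\operatorname{diag}(d)$ with $d$ uniform in $\{\pm1\}^n$. Our model is

$$[M,q]:=D\big([\bar M,\bar q]+\eta E\big)\begin{pmatrix}D&0\\0&1\end{pmatrix}. \tag{10}$$

In other words, the perturbed problem is posed on a random orthant. Whether an index set is good does not depend on $d$. We write $\delta:=\mathbb E\,\delta_\gamma(M)$, and we use (7) with

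$$\theta:=\eta^2/(T^3n^6). \tag{11}$$

We begin with the classical sign argument.

**Lemma 4.1** *Almost surely, all principal minors of $M$ are nonzero and all solutions of LCP$(M,q)$ are strictly complementary. Given $E$, each index set is the support of a solution with probability $2^{-n}$. Consequently, the number $\nu$ of solutions satisfies*

$$\mathbb E\nu=1,\qquad \mathbb P(\nu\ge2)\le\mathbb E(\nu-1)_+=\mathbb P(\nu=0). \tag{12}$$

**Proof.** Almost surely, for each $S$, the equations $x_i=0$ $(i\notin S)$ and $F_i(x)=0$ $(i\in S)$ have a unique solution, and the $n$ numbers $x_i$ $(i\in S)$ and $F_i(x)$ $(i\notin S)$ are nonzero. Changing $d_i$ changes the sign of the $i$th of these numbers and of no other. Hence exactly one $d$ makes all of them positive. □

This argument does not apply directly to near solutions. If $M_S+\tau I$ is ill conditioned, those with a given $S$ may meet exponentially many orthants. We therefore replace each near solution by a canonical object.

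Put $Q(\tau):=[M+\tau I,q]$, and give the last column the index $0$. For a partition $(S',J',N')$, let $Y$ be the submatrix of $Q(\tau)$ with rows $S'\cup J'$ and columns $S'\cup\{0\}$. We call the partition a *witness at $\tau$* if there is a unit vector $z$, supported on $S'\cup\{0\}$, that minimizes $\|Yz\|$ among all such unit vectors and satisfies

$$\|Yz\|\le\varepsilon_0:=2T\sqrt n\,\theta,\qquad z_i>0\ \ (i\in S'),\qquad (Q(\tau)z)_i>0\ \ (i\in N'). \tag{13}$$

Let $\Gamma:=\theta\mathbb Z\cap[0,T]$. This grid has at most $2T/\theta$ points.

**Lemma 4.2** *Let $\|[M,q]\|\le L$, and suppose that (N) fails. Then there is a witness at some point of $\Gamma$ such that $|J'|\ge2$, or such that $|J'|\le1$ and one of $S'$, $S'\cup J'$ is bad.*

**Proof.** Let $x$ be a near solution at $\tau$ whose partition $(S,J,N)$ violates (N). Choose $\tau'\in\Gamma$ with $|\tau-\tau'|\le\theta$, and put $Q:=Q(\tau')$. Define
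$$f(z):=\sum_{i\in S\cup J}(Qz)_i^2+\sum_{i\in N}\min\{0,(Qz)_i\}^2 .$$
Let $\hat z$ have the entries $x_i$ on $S$, the entry $\hat z_0=1$, and zeros elsewhere. Then $\|Q\hat z-b\|\le\frac43T\theta\sqrt n+\theta\|\hat z\|$. Since $\|\hat z\|\ge1$ and $T\ge3$, we get
$$f(\hat z)^{1/2}\le\theta\sqrt n+\|Q\hat z-b\|\le\varepsilon_0\|\hat z\|.$$

Let $z$ minimize $f$ over the unit vectors that are supported on $S\cup\{0\}$ and nonnegative on $S$. Then $f(z)\le\varepsilon_0^2$. Put
$$S':=\{i\in S\mid z_i>0\},\qquad N':=\{i\in N\mid(Qz)_i>0\},$$
and let $J'$ consist of the remaining indices.

Every unit vector $z'$ near $z$ with support in $S'\cup\{0\}$ is admissible and satisfies $\|Yz'\|^2\ge f(z')\ge f(z)=\|Yz\|^2$. A local minimizer of a Rayleigh quotient is a global one. Hence $(S',J',N')$ is a witness.

Finally, $J\subseteq J'$ and $S'\subseteq S\subseteq S\cup J\subseteq S'\cup J'$. If $|J'|\le1$, then $|J|\le1$, so one of $S$, $S\cup J$ is bad. That set equals $S'$ or $S'\cup J'$. □

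**Lemma 4.3** *The probability that $\|[M,q]\|\le L$ and (N) fails is at most $16/n+12T^4n^7\delta/\eta^2$.*

**Proof.** Fix $\tau\in\Gamma$ and a partition with $|S'|=s$ and $|J'|=k$. The matrix $Y$ has size $(s+k)\times(s+1)$, and its singular values do not depend on $d$. Almost surely, the smallest eigenvalue of $Y^TY$ is simple.

Let $\pm z^\circ$ be the minimizing vectors for $d=e$, and let $Q^\circ$ be the corresponding matrix $Q(\tau)$. For general $d$, we have $z_i=\pm d_iz_i^\circ$ and $(Q(\tau)z)_i=\pm d_i(Q^\circ z^\circ)_i$, with a common sign. For each choice of this sign, (13) determines $d_i$ for all $i\notin J'$. Thus

$$\mathbb P(\text{the partition is a witness}\mid E)\le2^{k+1-n}\cdot\mathbf 1\{\lambda_{\min}(Y^TY)\le\varepsilon_0^2\}. \tag{14}$$

*Witnesses with $k\ge2$.* If $\|Yz\|\le\varepsilon_0$ for a unit vector $z$, then one of the at most $n$ columns of $Y$ is within distance $\varepsilon_0\sqrt n$ of the span of the others. This span has codimension at least $k$. For $d=e$, the projection of the column onto $k$ orthonormal normal directions has, given the other columns, a density bounded by $(2\pi\eta^2)^{-k/2}$. So the indicator in (14) has expectation at most $n(\varepsilon_0\sqrt n/\eta)^k$.

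There are $\binom nk2^{n-k}$ partitions with $|J'|=k$. Put $y:=\varepsilon_0n^{3/2}/\eta$, and note that $y\le1$ by (11). The expected number of witnesses with $k\ge2$ is at most
$$2n\sum_{k\ge2}\frac{y^k}{k!}\le2ny^2=\frac{8T^2n^5\theta^2}{\eta^2}.$$

*Witnesses with $k\le1$ and a bad set.* Each bad set occurs as $S'$ or $S'\cup J'$ in one partition with $k=0$ and in $n$ partitions with $k=1$. By (14), the expected number of these witnesses is at most $2\delta+4n\delta\le6n\delta$.

Summing over $\Gamma$ and applying Lemma 4.2 gives the bound $16T^3n^5\theta/\eta^2+12Tn\delta/\theta$. It remains to insert (11). □

We can now state the main result.

**Theorem 4.4** *Let $(M,q)$ be drawn from (10), let $L\ge1$ and $\gamma\in(0,1]$, and choose the parameters by (7) and (11). With probability at least*

$$1-2\,\mathbb P\big(\|[M,q]\|>L\big)-\frac{32}{n}-\frac{2000\,L^4n^9}{\eta^2}\,\mathbb E\,\delta_\gamma(M), \tag{15}$$

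*we have $\|[M,q]\|\le L$, and the following statements hold:*

*(a) LCP$(M,q)$ has exactly one solution $x^\ast$. It is strictly complementary, and the principal submatrix on its support is nonsingular.*

*(b) The point $(x^\ast,0)$ is the only KKT point of (3).*

*(c) $|\nabla\Psi|_{\mathcal B}\ge\mu\sqrt\Psi$ on $\mathcal B$, where $1/\mu$ is bounded by a fixed polynomial in $n,L,1/\gamma,1/\eta$.*

**Proof.** Let $p$ be the probability that the norm bound or (N) fails. Outside this event, Corollary 3.2 gives (c) and a solution in $X$. Hence $\mathbb P(\nu=0)\le p$, and (12) gives $\mathbb P(\nu\ge2)\le p$. Together with Lemma 4.1, all statements hold with probability at least $1-2p$. Now use Lemma 4.3 and $T^4=81L^4n^2$. □

The assumptions can be expressed in terms of the unperturbed data.

**Corollary 4.5** *Let $\|[\bar M,\bar q]\|\le L-1$ and $\eta\le\gamma/(4\sqrt n)$, and let $L$ and $1/\eta$ be bounded by a polynomial in $n$. If $\delta_{2\gamma}(\bar M)\le\eta^2L^{-4}n^{-10}$, then the conclusions of Theorem 4.4 hold with probability $1-O(1/n)$.*

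**Proof.** By the Gaussian norm bound of Section 1, $\|\eta E\|\le\gamma$ except with probability $\exp(-n/2)$. The margin is 1-Lipschitz in the spectral norm. Hence $\delta\le\delta_{2\gamma}(\bar M)+\exp(-n/2)$, and the claim follows from (15). □

## 5 Global and Local Convergence

We write $z=(x,t)$. Let $\Lambda$ be a Lipschitz constant of $\nabla\Psi$ on $\mathcal B$. If $\|[M,q]\|\le L$, then (5) and the Lipschitz continuity of $\nabla(\phi^2)$ show that $\Lambda$ may be taken as a fixed power of $1/\zeta$. The next method safeguards the projected Levenberg-Marquardt step of [14] by a projected gradient step.

**Algorithm 5.1** (Safeguarded Projected Levenberg-Marquardt Method)

(S.0) Choose $z^0\in\mathcal B$, and set $k:=0$.

(S.1) If $\Phi(z^k)=0$: STOP.

(S.2) Choose $H_k\in\partial\Phi(z^k)$, and solve $\big(H_k^TH_k+\|\Phi(z^k)\|I\big)p^k=-H_k^T\Phi(z^k)$.

(S.3) Let $z^{k+1}$ be one of the two points $P_{\mathcal B}(z^k+p^k)$ and $P_{\mathcal B}(z^k-\nabla\Psi(z^k)/\Lambda)$ with the smaller value of $\Psi$.

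(S.4) Set $k\leftarrow k+1$, and go to (S.1).

**Theorem 5.2** *Suppose that the conclusions of Theorem 4.4 hold, and let $z^0\in\mathcal B$ be arbitrary. Then Algorithm 5.1 satisfies*

$$\Psi(z^k)\le\tfrac92\Big(1+\frac{\mu^2}{8\Lambda}\Big)^{-k}.$$

*Thus $\Psi(z^k)\le\varepsilon$ after $\mathrm{poly}(n,L,1/\gamma,1/\eta)\log(5/\varepsilon)$ iterations. The iterates reach $(x^\ast,0)$ or converge to it Q-quadratically.*

**Proof.** Let $\tilde z$ be the projected gradient point. Then
$$\Psi(z^k)-\Psi(\tilde z)\ge\tfrac\Lambda2\|\tilde z-z^k\|^2 .$$
Moreover, $\Lambda(z^k-\tilde z)-\nabla\Psi(z^k)\in\mathcal N_{\mathcal B}(\tilde z)$, so that $|\nabla\Psi|_{\mathcal B}(\tilde z)\le2\Lambda\|\tilde z-z^k\|$. By Theorem 4.4 (c), $\Psi(z^k)-\Psi(\tilde z)\ge\mu^2\Psi(\tilde z)/(8\Lambda)$. Since $\Psi(z^{k+1})\le\Psi(\tilde z)$, the estimate follows.

As $\mathcal B$ is compact and $z^\ast:=(x^\ast,0)$ is the only zero of $\Psi$, we have $z^k\to z^\ast$. By Theorem 4.4 (a), $\Phi$ is smooth near $z^\ast$ and has a nonsingular Jacobian there. The projected Levenberg-Marquardt point is therefore within $O(\|z^k-z^\ast\|^2)$ of $z^\ast$, see [14, Theorem 2.3]. Hence $\|\Phi(z^{k+1})\|=O(\|z^k-z^\ast\|^2)$. The assertion follows because $\|\Phi(z)\|$ is locally bounded below by a multiple of $\|z-z^\ast\|$. □

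Theorem 4.4 (b) also applies to any other method whose accumulation points are KKT points. In particular, the filter trust region method [14, Algorithm 6.1], applied to (3) with bounded Levenberg-Marquardt parameters, converges to the solution from every feasible starting point.

## 6 Application to Nonmonotone Problems

Our first class is deterministic and allows an arbitrary skew-symmetric part.

**Proposition 6.1** *Let $\frac12(\bar M+\bar M^T)\succeq I-W$, where $W\succeq0$, $\|W\|\le2(1-\varepsilon)$ with $\varepsilon\in(0,1)$, and $W_{ii}\le\kappa$ for all $i$. Then*
$$\delta_{\varepsilon/2}(\bar M)\le n\exp\big(-\varepsilon^2/(4\kappa)\big).$$

**Proof.** Let $w_i$ be the columns of $W^{1/2}$. Let $S$ be uniformly distributed, and put $\xi_i:=1$ on $S$ and $\xi_i:=-1$ otherwise. Then $\|W_S\|$ is the largest eigenvalue of
$$\sum_{i\in S}w_iw_i^T=\tfrac12W+\tfrac12\sum_i\xi_iw_iw_i^T .$$
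For symmetric $n\times n$ matrices $A_i$, the inequality [21, Theorem 4.1] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\xi_iA_i\Big)\ge s\Big)\le n\exp\Big(-\frac{s^2}{2\|\sum_iA_i^2\|}\Big).$$
Here $\|\sum_i(w_iw_i^T)^2\|\le\kappa\|W\|\le2\kappa$. Taking $s=\varepsilon$, we get $\|W_S\|\le1-\varepsilon/2$ outside the stated fraction of sets. For these $S$, the symmetric part of $\bar M_S$ is at least $\frac\varepsilon2I$, and hence $m(\bar M_S)\ge\varepsilon/2$. □

For polynomially bounded data, fixed $\varepsilon$, and $\eta=\varepsilon/(16\sqrt n)$, Corollary 4.5 thus applies once $\kappa\le\varepsilon^2/(C\log n)$ with $C$ large enough.

The second class is the Gaussian model

$$[M,q]=[I,0]+\eta E,\qquad\eta=\sigma/\sqrt n, \tag{16}$$

with fixed $\sigma>0$. It has the distribution (10) with $\bar M=I$ and $\bar q=0$. We need a preliminary result on consecutive minors. Let $M_k$ be the leading $k\times k$ block of $M$.

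**Lemma 6.2** *Let $\rho\in(0,1)$ and $\sigma^2\rho>1$. There is a constant $C$ such that, for large $n$ and $\rho n\le k\le n$,*
$$\det M_k/\det M_{k-1}=1+\eta\xi_k/y_k .$$
*Here $y_k>0$ depends only on the first $k-1$ columns of $M_k$ and satisfies $\mathbb Ey_k^2\le C\eta^2$, and $\xi_k$ is a standard normal variable independent of these columns.*

**Proof.** Let $a=(a',y_k)$ be the unit vector orthogonal to the first $k-1$ columns of $M_k$, with $y_k>0$. Its inner product with the last column is $y_k+\eta\xi_k$, with $\xi_k$ as stated. So the last row of $M_k^{-1}$ is $a^T/(y_k+\eta\xi_k)$, and Cramer's rule gives the formula.

Let $\eta g^T$ consist of the first $k-1$ entries of the last row of $M_k$. Then $a'=-\eta y_kM_{k-1}^{-T}g$, and hence $y_k^2\le\eta^{-2}\|M_{k-1}^{-T}g\|^{-2}$. The distribution of $M_{k-1}$ is invariant under orthogonal conjugation. Therefore $\|M_{k-1}^{-T}g\|$ is distributed like $\|g\|$ times the norm of the last row of $M_{k-1}^{-1}$, the two factors being independent. Since $\mathbb E\|g\|^{-2}=1/(k-3)$, we obtain
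$$\mathbb Ey_k^2\le\frac{\mathbb Ey_{k-1}^2+\eta^2}{\eta^2(k-3)}\qquad(k\ge4).$$
Choose $\rho'<\rho$ and $\alpha>0$ with $\sigma^2\rho'>1+\alpha$. For large $n$, the denominator exceeds $1+\alpha$ whenever $k\ge\rho'n$. Iterating the inequality and using $y_k\le1$ gives $\mathbb Ey_k^2\le(1+\alpha)^{1-(\rho-\rho')n}+\eta^2/\alpha$ for $k\ge\rho n$. □

**Theorem 6.3** *In the model (16), the following statements hold:*

*(a) If $\sigma<\sqrt2$, there is a $\gamma=\gamma(\sigma)>0$ such that the conclusions of Theorem 4.4 hold with $L=4$ and probability $1-O(1/n)$.*

*(b) If $\sigma>1$, the probability that $M$ is a P₀-matrix tends to zero.*

*(c) If $\sigma>\sqrt2$, the probability that LCP$(M,q)$ has no solution is bounded away from zero as $n\to\infty$.*

In case (c), every continuously differentiable least squares formulation on a compact box has a spurious KKT point whenever there is no solution, namely its minimizer. So no formulation can extend (a) to any $\sigma>\sqrt2$.

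**Proof.** (a) Since $1+2\sqrt2<4$, the probability that $\|[M,q]\|>4$ is exponentially small. Choose $\rho>\frac12$ with $s:=\sigma\sqrt\rho<1$, and an integer $p$ with $(p+2)s^p\le\frac12$. All but an exponentially small fraction of the sets $S$ satisfy $n/4\le|S|\le\rho n$. Fix such a set, and write $M_S=I+W$.

By [2], standard Gaussian $k\times k$ matrices $E_k$ satisfy $\limsup_k\|(E_k/\sqrt k)^p\|\le p+1$ almost surely, for each fixed $p$. Hence, for large $n$, we have $\|W\|\le3$ and $\|W^p\|\le\frac12$ with probability greater than $\frac12$. In this event, the Neumann series gives $\|(\lambda I+W)^{-1}\|\le2\sum_{j<p}3^j\le3^p$ for all $\lambda\ge1$.

Thus the median of $m(M_S)$ is at least $2\gamma$, where $\gamma:=3^{-p}/2$. The margin is an $\eta$-Lipschitz function of $E$. Gaussian concentration therefore yields $\mathbb P(m(M_S)<\gamma)\le\exp(-n\gamma^2/(2\sigma^2))$. So $\delta$ is exponentially small, and (15) applies.

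(b) Choose $\rho<1$ with $\sigma^2\rho>1$, and let $S:=\{1,\dots,\lceil\rho n\rceil\}$. Given $M_S$, the ratios $\det M_{S\cup\{j\}}/\det M_S$ with $j\notin S$ are independent and identically distributed.

Fix $K>0$, and let $y$ be the variable from Lemma 6.2 for one of these ratios. By Markov's inequality, $\mathbb P(y\le K\eta\mid M_S)\ge\frac12$ outside an event of probability $2C/K^2$. In that case, each ratio is negative with conditional probability at least $\frac12\mathbb P(\xi<-K)$, where $\xi$ is standard normal. A negative ratio implies a negative principal minor. Now let $n\to\infty$, and then $K\to\infty$.

(c) Write
$$M=\begin{pmatrix}A&c\\ a^T&\alpha\end{pmatrix}.$$
Let $\nu'$ be the number of solutions $y$ of LCP$(A,c)$, and let $\nu'_-$ count those with $a^Ty+\alpha<0$. Lemma 4.1 applies to $(A,c)$.

For a solution $y$ with support $S$, we have $a^Ty+\alpha=\det M_{S\cup\{n\}}/\det M_S$. This ratio is invariant under sign changes. Hence $\pi:=\mathbb E\nu'_-$ is the probability that the ratio is negative for a uniform $S\subseteq\{1,\dots,n-1\}$. Lemma 6.2 with some $\rho<\frac12$ shows that $\pi$ is bounded away from zero.

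Consider the right-hand side $\hat q:=(0,\dots,0,-1)^T$. Since LCP$(A,0)$ has only the zero solution, every solution of LCP$(M,\hat q)$ has $x_n>0$. These solutions are the vectors $(y,1)/(a^Ty+\alpha)$, where $y$ solves LCP$(A,c)$ and $a^Ty+\alpha>0$. They are strictly complementary, so their number $\nu'-\nu'_-$ does not change under small perturbations of $\hat q$.

Murty's parity theorem [17] states that, if all principal minors are nonzero, the number of solutions has the same parity for all right-hand sides outside finitely many hyperplanes. Thus $\nu\equiv\nu'-\nu'_-\pmod2$ almost surely. In particular, $\nu$ is even if $\nu'=0$ or $\nu'=\nu'_-=1$. Using (12) for $\nu'$ and then for $\nu$, we obtain
$$\pi\le\mathbb P(\nu'=\nu'_-=1)+2\,\mathbb E(\nu'-1)_+\le2\,\mathbb P(\nu\text{ is even})\le4\,\mathbb P(\nu=0).\qquad\square$$

## 7 Comparison with the Formulation Based on Gap Reduction

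We now show that Theorem 4.4 does not hold for (2). Let $n$ be even, $\varepsilon:=1/2000$ and $\beta:=(\frac12+\varepsilon)^{-1}$. Consider (10) with

$$\bar M:=I-\frac\beta nee^T,\qquad \bar q:=\frac1{\sqrt n}(1,\dots,1,-1,\dots,-1)^T,\qquad\eta:=\frac1n, \tag{17}$$

where half of the entries of $\bar q$ are positive.

**Theorem 7.1** *Fix $\lambda\in(0,1]$. For the data (17), with probability tending to one, problem (2) has a local minimizer that is not a solution, whereas the solution is the only KKT point of (3) with $L=3$ and $\gamma=\varepsilon/4$.*

**Proof.** The statement on (3) follows from Corollary 4.5 and Proposition 6.1 with $W=\beta ee^T/n$ and $\kappa=2/n$.

For (2), let $\langle\cdot\rangle$ denote the average of the entries of a vector, and put $\|y\|_n:=\|y\|/\sqrt n$. Products and scalar functions of vectors are taken componentwise. Define
$$y:=\sqrt n\,x,\qquad c:=\sqrt n\,D\bar q\in\{\pm1\}^n,\qquad s:=\beta\langle dy\rangle,\qquad b:=y-sd+c .$$
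With probability tending to one, $\|\eta E\|=o(1)$, and each of the four classes of indices determined by $(d_i,c_i)$ has proportion $\frac14+o(1)$. We work on this event. Then $\|\sqrt nF(x)-b\|_n\le o(1)(1+\|y\|_n)$. Hence $V:=\|\phi(y,b)\|_n$ and $\tilde V:=\|\phi(x,F(x))\|$ satisfy

$$|\tilde V-V|\le o(1)(1+\|y\|_n). \tag{18}$$

Put $z:=y-b=sd-c$ and $r:=\min\{y,b\}$, so that $y=z_++r$. For $s\ge0$, summation over the four classes gives $\langle dz_+\rangle=s/2+o(1)(1+s)$. Therefore

$$\langle dr\rangle=\varepsilon s+o(1)(1+s). \tag{19}$$

Let $\mathcal Y:=\{y\ge0\mid s\ge0.95\}$. On this set, (19) gives $\|r\|_n\ge\varepsilon s/2$. Hence $1+\|y\|_n\le2+s+\|r\|_n\le C'V$ for a constant $C'$. By (18), $\tilde V=(1+o(1))V$ uniformly on $\mathcal Y$. Since $\Theta_\lambda\ge\frac12\lambda^2\tilde V^2$, the function $\Theta_\lambda$ is positive and coercive on $\mathcal Y$, and it attains its minimum there. It remains to show that a minimizer has $s>0.95$.

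Let $s=0.95$, and write $\phi_i:=\phi(y_i,b_i)$. Then $|z_i|\ge0.05$ for all $i$. If $r_i\le0$, we have $|r_i|\le|\phi_i|$. If $r_i>0$, we have $|\phi_i|\ge r_i-r_i^2/(2|z_i|)$. Using $|r_i|\le2|\phi_i|$, we get $|r_i|\le|\phi_i|+40\phi_i^2$ in both cases.

On the class $(d_i,c_i)=(-1,1)$, we have $z_i<0$, and so $d_ir_i=-y_i\le0$. The Cauchy-Schwarz inequality on the other three classes and (19) give
$$0.95\,\varepsilon+o(1)\le\big(\tfrac{\sqrt3}2+o(1)\big)V+40V^2 .$$
For $V\le1.05\,\varepsilon$, the right-hand side is at most $0.94\,\varepsilon+o(1)$. Hence $V>1.05\,\varepsilon$ for large $n$, and $\Theta_\lambda\ge\frac12\lambda^2(1.04\,\varepsilon)^2$ whenever $y\ge0$ and $s=0.95$.

Now take $y_i:=3\varepsilon$ on the class $(1,1)$, $y_i:=2+\varepsilon$ on the class $(1,-1)$, and $y_i:=0$ otherwise. Then $s=1+o(1)$. Up to $o(1)$, the pairs $(y_i,b_i)$ are $(3\varepsilon,3\varepsilon)$, $(2+\varepsilon,\varepsilon)$, $(0,2)$ and $(0,0)$. Thus
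$$V^2\le\tfrac14\big(9(2-\sqrt2)^2+1\big)\varepsilon^2+o(1)\le(1.02\,\varepsilon)^2 .$$
The gap terms contribute at most $\|x\|_\infty^2\|F(x)\|^2=O(1/n)$. So this point of $\mathcal Y$ has a smaller value of $\Theta_\lambda$ than every feasible point with $s=0.95$. The minimizer on $\mathcal Y$ therefore satisfies $s>0.95$, and it is a local minimizer of (2). □

## 8 Final Remarks

For randomly oriented and perturbed linear problems, we have replaced the condition on all principal submatrices by a quantitative condition on most of them. In contrast to the P-matrix property, an inverse polynomial bound on $\delta_\gamma$ can be tested statistically from polynomially many random submatrices.

The result is an average case statement, and it cannot hold for every orientation. For $1<\beta<2$, the matrix $I-\beta ee^T/n$ has an exponentially small fraction of bad index sets for a suitable $\gamma>0$. Nevertheless, the problem with $q=-e$ is infeasible.

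The parameters of (3) depend on $L$, $\gamma$ and $\eta$. The exponents in our bounds are large, and we make no claim about numerical efficiency. Theorem 2.1 holds for nonlinear $F$, but the count in Section 4 uses linearity and one-sided bounds. Its extension to general mixed complementarity problems is open. So is the range of $\sigma$ for which (2) itself has no spurious local minimizers in the Gaussian model.
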